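# IDENTIFYING SWITCHING CHOICE REGIMES FROM A SHARED VALUE ANCHOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Switching choice models explain treatment records through a shared action-value anchor and regime-specific action costs. The existing identification theorem for these costs assumes that the regime kernels are already identified, and leaves that assumption unproved for history-dependent contexts. We prove it from conditions on the anchor and features alone. If the features repeatedly span the cost space and enough anchor contrasts satisfy a linear independence condition, then for all but finitely many anchor scales, every parameter with distinct regimes is identified. This includes the number of regimes, their costs, and their dynamics. Actions may be binary, contexts may depend on the entire past and never recur, and no covariate needs continuous support. The independence condition holds for almost every parameter of a continuous-time belief-state anchor. With binary actions and one constant feature, $\lceil\log_2(6K-1)\rceil+2$ decisions identify every $K$-regime model, whereas a constant anchor requires at least $2K-1$. We also identify the anchor scale and obtain root-$N$ cost recovery. Two counterexamples show that neither the anchor condition nor the exceptional scales can simply be dropped. The main tool is the Ax–Schanuel theorem.

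## 1 INTRODUCTION

A clinician who repeats a prescription may prefer that drug or may be reluctant to change treatment. An audit that reports one of these explanations needs the records to rule out the other. Separating heterogeneity from state dependence is an old problem (Heckman, 1981). It becomes harder when preferences switch and when each treatment alters the context of later decisions.

*Choice Heterogeneity as Structured Deviations from a Shared Value Anchor* (Anonymous, 2026; henceforth CH) models such records by a softmax of a common anchor minus a regime-dependent linear cost. Its Theorem 2 reads cost contrasts from within-regime log odds. Those log odds are latent. They are supplied by its Assumption 1, which states that the observed action law determines the initial distribution, the transitions, and the emissions. CH explicitly leaves this property unproved for general history-dependent contexts.

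Existing identification theorems do not supply it. They use emissions that stay the same over time, rank conditions on a finite observed state, or continuous observations. Here there may be two actions and many regimes, and the belief state generally gives each history its own emission probabilities. Appendix A discusses this literature.

We show that the anchor's dependence on history is itself a source of identification. If two models agree over an interval of anchor scales, they impose algebraic relations on the exponentiated anchor values. Functional transcendence limits the number of such relations. Along some path of histories, the anchor values must therefore behave as free variables, although each history supplies only one anchor vector. Varying these variables reveals the law of the latent costs on that path, and regime persistence then links the costs across contexts.

## 2 METHOD

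### 2.1 Histories and contrasts

Actions are $0,\dots,A-1$, with $A\ge2$. A history $h$ contains everything recorded before a decision. Each noninitial history has a parent, an action taken at that parent, and a gap $\Delta_h>0$. Let $\mathcal T$ be a finite set of histories in the support, closed under taking parents. We order it so that parents precede children. The full support may be infinite.

The anchor contrasts are
$$q_h(a)=Q_{\rm anc}(x_h,a)-Q_{\rm anc}(x_h,0).$$
Let $\mathcal S$ be the span of the feature differences $g(\xi,a)-g(\xi,a')$ on the support, and let $d=\dim\mathcal S\ge1$. Only the projection of a cost coefficient onto $\mathcal S$ affects choices. Fix coordinates on $\mathcal S$, and write $w_u\in\mathbb R^d$ for this projection multiplied by the scale $\beta>0$. The feature contrasts at $h$ form a known $(A-1)\times d$ matrix $G_h$ with
$$(G_hw_u)(a)=\beta\{C_u(\xi_h,a)-C_u(\xi_h,0)\}.$$
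Contrasts at action $0$ are zero. Each of $q_h$, $G_h$, and $\Delta_h$ may depend on the whole past.

### 2.2 Switching regimes

The emissions and observable action probabilities of CH are
$$e_u(a\mid h)\propto\exp\{\beta q_h(a)-(G_hw_u)(a)\},\qquad p(a\mid h)=\sum_u\rho_h(u)e_u(a\mid h).\tag{1}$$
At initial histories, $\rho_h=\mu$. If $h'$ follows $h$ after action $a$, then
$$\rho_{h'}=\frac{\rho_h\operatorname{diag}(e_\cdot(a\mid h))\,\Pi(\Delta_{h'})}{p(a\mid h)}.\tag{2}$$
Distributions are row vectors. Except in Appendix B.5, we use the clinical kernel of CH, with $\lambda=1/\tau$:
$$\Pi(\Delta)=e^{-\lambda\Delta}I+(1-e^{-\lambda\Delta})\mathbf 1\pi.\tag{3}$$

Let $\Theta_k$ contain all $\theta=(\mu,\pi,\lambda,w_1,\dots,w_k)$ with positive $\mu,\pi,\lambda$ and distinct $w_u$. For $k=1$, the only parameter is $w_1$. Given an upper bound $K\ge2$ on the number of regimes, put
$$\Theta=\bigcup_{k\le K}\Theta_k,\qquad n=\dim\Theta_K=Kd+2K-1.$$
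We write $p_{\beta,\theta}$ for the array of action probabilities on $\mathcal T$.

### 2.3 Conditions on the anchor and features

Let $F$ be the countable subfield of $\mathbb R$ generated by the gaps and the entries of the $G_h$ on $\mathcal T$. For rational features and gaps, $F=\mathbb Q$.

**Fresh histories.** A history is *fresh* if its $A-1$ anchor contrasts are linearly independent over $F$ modulo the $F$-span of the anchor contrasts at earlier histories. For almost every anchor, all histories are fresh. Appendix C proves the same within a finite-dimensional Stage I model.

**Exciting paths.** A *path* is a sequence of histories, each a child of the preceding one. It may start at any depth. A *block* is a path on which the rows of the $G_h$ span $\mathbb R^d$. A path is *exciting* if it is a concatenation of either

- (a) two blocks such that each member of some basis of $\mathbb R^d$ lies in the row space of some $G_h$ in each block, or
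- (b) $4^{K-1}+1$ arbitrary blocks.

Case (a) suits dictionaries of indicators and counts. Case (b) allows features that never recur.

**Assumption E (Excitation).** $\mathcal T$ contains $2n+1$ pairwise disjoint exciting paths of fresh histories.

The assumption does not involve the unknown $\theta$.

## 3 MODEL ANALYSIS

**Identification of regimes and costs.** Under Assumption E, for every $\beta$ outside a finite set,
$$p_{\beta,\theta}=p_{\beta,\theta'}\quad\Longrightarrow\quad\theta=\theta'\text{ up to relabeling},\qquad\text{for all }\theta,\theta'\in\Theta.$$
This is our main result, Theorem 4. It proves Assumption 1 of CH, so the identification of cost contrasts and projected coefficients no longer rests on that assumption. No parameter in $\Theta$ is excluded, and regimes may have identical costs at individual histories. For rational features and gaps and algebraic anchor contrasts, the value $\beta=1$ is never exceptional. Theorem 7 treats general persistent transition matrices.

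**Short records.** The paths in Assumption E can lie on different branches. If exciting paths have length $L$, then $\lceil\log_A(2n+1)\rceil+L$ decisions suffice. When past actions determine the contexts, this is within $L+1$ of the optimum (Corollary 5).

**The anchor scale.** CH holds $\beta$ fixed. With $(A+1)(2n+1)$ fresh histories, the scale is also identified, again with finitely many exceptions (Theorem 6). In particular, no unanchored model with the same dictionary and at most $K$ regimes reproduces the anchored action law.

**Recovery from the observed likelihood.** The cost bound in Theorem 3 of CH requires the divergence between aligned latent components. Corollary 8 instead bounds the error of the maximum likelihood estimator based on $N$ records and an estimated anchor $\widehat q$:
$$\mathbb E\operatorname{dist}(\widehat\theta,\theta^\star)^2\le C\{N^{-1}+\mathbb E\|\widehat q-q\|^2\}.$$

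## 4 EXAMPLES

### 4.1 An exponential reduction in record length

Take two actions, $G_h=1$, and unit gaps. Let the $q_h$ be nonzero rational multiples of square roots of distinct primes. Every history is fresh, $L=2$, and $n=3K-1$. At $\beta=1$, every model in $\Theta$ is identified from $\lceil\log_2(6K-1)\rceil+2$ decisions.

With a constant anchor, $2K-2$ decisions do not suffice. Set $\mu=\pi$. The kernel (3) redraws the regime from $\pi$ at rate $\lambda$. Conditioning on the redraws shows that the law of $M$ actions depends only on $\lambda$ and the first $M$ moments of $e_u(1)$ under $\pi$. Take equally spaced points $x_0,\dots,x_{2K-1}\in(0,1)$ with weights $2^{2-2K}\binom{2K-1}{i}$. The even and odd indices define two different $K$-point distributions. Their first $2K-2$ moments agree, because a finite difference of order $2K-1$ annihilates polynomials of lower degree.

### 4.2 Regimes that no record length reveals

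Kernel identifiability can fail within the model of CH even when the features are exciting. With a zero anchor, a common treatment-change cost can exactly conceal any number of regimes (Proposition 9). Even when every history is fresh, a bounded anchor can make widely separated regimes act as one at a particular scale (Proposition 10). Both equivalences hold at every horizon.

## 5 CONCLUSION

A shared anchor with enough variation across histories identifies the switching model built around it. The result needs only finitely many histories, allows feedback from past actions, and covers every parameter with distinct regimes. The counterexamples show that a full-rank dictionary and well-separated costs cannot give this guarantee by themselves.

## REFERENCES

G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

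G. Alexandrovich, H. Holzmann, and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 2016.

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. Choice heterogeneity as structured deviations from a shared value anchor. Submission to ICLR 2027, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.

A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

C. Balsells-Rodas, Y. Wang, and Y. Li. On the identifiability of switching dynamical systems. *ICML*, 2024.

C. Balsells-Rodas, T. Matsui, P. Mediano, Y. Wang, and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

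M. Bays, J. Kirby, and A. J. Wilkie. A Schanuel property for exponentially transcendental powers. *Bulletin of the London Mathematical Society*, 2010.

S. Bonhomme, K. Dano, and B. Graham. Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733, 2023.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 1994.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.

E. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 2016.

J. Heckman. Heterogeneity and state dependence. In *Studies in Labor Markets*, 1981.

A. Higgins and K. Jochmans. Learning Markov processes with latent variables. *Econometric Theory*, published online 2025.

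B. Honoré and A. Lewbel. Semiparametric binary choice panel data models without strictly exogeneous regressors. *Econometrica*, 2002.

Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

Q. Huang, R. Ge, S. Kakade, and M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Transactions on Signal Processing*, 2016.

R. Hulsman, C. Balsells-Rodas, and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

H. Kasahara and K. Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica*, 2009.

T. Pham, D. Le, A. Rinaldo, and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

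V. Vlačić and H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.

## A RELATED WORK

Hidden Markov models with fixed emissions are identified by tensor methods (Allman et al., 2009). With full-rank transitions, three observations suffice for linearly independent emissions (Gassiat et al., 2016). For a stationary ergodic chain, $2K+1$ suffice for distinct emissions (Alexandrovich et al., 2016). Logarithmic windows are known for generic parameters (Huang et al., 2016). These arguments use the independence of past and future given the hidden state, which feedback through contexts removes. Our logarithmic window covers every parameter and relies on variation in the anchor.

Kasahara & Shimotsu (2009), Hu & Shum (2012), and Higgins & Jochmans (2025) allow state dependence through a Markov observed state, under rank or injectivity conditions. Recent results for switching autoregressions use continuous observations with analytic or exponential-family structure (Balsells-Rodas et al., 2024; 2026; Hulsman et al., 2026). Pham et al. (2026) give inverse inequalities with explicit separation exponents for Gaussian emissions. Bonhomme et al. (2023) prove that binary panel models can be unidentified at every horizon when feedback depends on the latent type. In our setting, including both counterexamples, feedback depends only on the observed history.

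Several ingredients have precedents. The anchor plays a role similar to a special regressor (Honoré & Lewbel, 2002), although it has no continuous variation here. The count $2n+1$ is that of Sontag (2002) and its extensions (Amir et al., 2023; Alberti et al., 2026). Those theorems choose each experiment generically, while here all histories are fixed and a single scalar avoids a finite set. Separating sigmoids by their poles is standard in network identification (Fefferman, 1994; Vlačić & Bölcskei, 2019). Bays et al. (2010) use Ax's theorem to obtain transcendence bounds for generic exponents, and Lemma 1 is in that spirit.

## B THEORETICAL PROPERTIES AND PROOFS

### B.1 Results used

We use three published results.

**Ax–Schanuel** (Ax, 1971, Theorem 3). If $m\ge1$ real-analytic functions $y_1,\dots,y_m$ on an interval are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+1.$$

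**Analytic selection.** Let $W\subset\mathbb R\times\mathbb R^D$ be defined by a finite Boolean combination of equations and inequalities built from real constants, arithmetic operations, and $\exp$. If its projection to $\mathbb R$ is infinite, then $W$ contains the graph of a real-analytic map on an open interval. This follows from o-minimality and analytic cell decomposition for $\mathbb R_{\rm an,exp}$ (van den Dries & Miller, 1994), together with definable choice (van den Dries, 1998, Chapter 6).

**Lindemann–Weierstrass** (Baker, 1975, Chapter 1). Exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over $\mathbb Q$.

### B.2 Algebraic independence of anchor values

Let $\mathcal O$ be the ring of real-analytic functions of $\beta$ on an open interval. Fields of functions are taken inside its fraction field, and $\mathcal O/\mathbb R$ denotes functions modulo constants. Put $t_h(a)=e^{\beta q_h(a)}$.

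**Lemma 1 (Few exceptional histories).** *Let $\psi_1,\dots,\psi_D\in\mathcal O$, and let $\mathcal X$ be a finite set of $F$-linear combinations of them. Define*
$$\mathbb K_0=\mathbb R(\beta,\psi_1,\dots,\psi_D,\ e^x:x\in\mathcal X),\qquad \mathbb K_{<h}=\mathbb K_0(t_{h'}(a):h'<h,\ a\ge1).$$
*For all but at most $D$ fresh histories $h$, the functions $t_h(1),\dots,t_h(A-1)$ are algebraically independent over $\mathbb K_{<h}$.*

*Proof.* List all anchor contrasts as $q_1,q_2,\dots$, history by history, and put $t_i=e^{\beta q_i}$. In $\mathcal O/\mathbb R$, let $V$ be the $F$-span of the $\psi_j$, and let $V_0\subset V$ be the $\mathbb Q$-span of $\mathcal X$. Set
$$r=\dim_F(V\cap\mathbb R\beta),\qquad m_0=\dim_{\mathbb Q}V_0.$$
Extending a basis of $V\cap\mathbb R\beta$ to a basis of $V$ shows that $\mathbb R(\beta,\psi)$ is generated by $\beta$ and at most $D-r$ further functions. Each $e^x$ is algebraic over the exponentials of a basis of $V_0$ chosen from $\mathcal X$. Hence
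$$\operatorname{trdeg}_{\mathbb R}\mathbb K_0\le1+D-r+m_0.$$

Call an index $i$ *new* if $\beta q_i\notin V_0+\operatorname{span}_{\mathbb Q}\{\beta q_j:j<i\}$. If $i$ belongs to a fresh history and is not new, then $V\cap\mathbb R\beta$ contains an element $\beta(q_i-\sum_{j<i}c_jq_j)$ with rational $c_j$. These elements are $F$-independent, since the largest index in a relation would contradict freshness. Thus at most $r$ indices of fresh histories are not new.

Let $m_1$ be the number of new indices. Let $b$ count those for which $t_i$ is algebraic over $\mathbb K_0(t_j:j<i)$. At an index that is not new, $t_i$ is always algebraic over that field. If $m_1\ge1$, apply Ax–Schanuel to the chosen basis of $V_0$ together with the new $\beta q_i$:
$$m_0+m_1+1\le\operatorname{trdeg}_{\mathbb R}\mathbb K_0(t_1,t_2,\dots)\le(1+D-r+m_0)+(m_1-b).$$
Therefore $b\le D-r$, which also holds when $m_1=0$. In total, at most $r+b\le D$ indices of fresh histories have $t_i$ algebraic over the preceding field. Every exceptional history contains such an index. □

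### B.3 Identification of the regime kernels

Fix a path $h_1,\dots,h_m$. For $j<m$, let $a_j$ be the action leading to $h_{j+1}$, and choose any $a_m$. Consider the chain that starts from $u_1\sim\rho_{h_1}$ and moves by the matrices $\Pi(\Delta_{h_j})$, without conditioning on the actions along the path. Its latent costs are $Y_j=G_{h_j}w_{u_j}$. With the conventions $T(0)=1$ and $y(0)=0$, define
$$\phi_a(T,y)=\frac{T(a)e^{-y(a)}}{\sum_bT(b)e^{-y(b)}},\qquad R_\theta(T_1,\dots,T_m)=\mathbb E_\theta\prod_{j=1}^m\phi_{a_j}(T_j,Y_j).$$
The $T_j$ are free variables, whereas $\rho_{h_1}$ is computed from the actual anchor. Iterating (2) gives
$$\prod_{j=1}^mp_{\beta,\theta}(a_j\mid h_j)=R_\theta(t_{h_1},\dots,t_{h_m}).\tag{4}$$

**Lemma 2 (Softmax interpolation).** *Fix $a$ and distinct points $y^1,\dots,y^k\in\mathbb R^{A-1}$. Any prescribed values and gradients at these points are attained by a finite linear combination of the functions $\phi_a(T,\cdot)$ with $T>0$.*

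*Proof.* Otherwise, a nontrivial linear combination of the values and first derivatives at these points vanishes for every $T$. By homogeneity we may let $T(0)$ vary too. Write
$$\phi_a(T,y^i)=\frac{T(a)}{L_i(T)},\qquad L_i(T)=T(a)+\sum_{b\ne a}z_{ib}T(b),\qquad z_{ib}=e^{y^i(a)-y^i(b)}.$$
The change from $y$ to $z$ is a diffeomorphism, so the relation becomes
$$\sum_i\frac{N_i}{L_i^2}=0,\qquad N_i=c_iL_i-\sum_{b\ne a}c_{ib}T(b),$$
with coefficients not all zero. The linear forms $L_i$ are pairwise nonproportional, hence coprime. Clearing denominators shows that $L_i^2$ divides $N_i$, so $N_i=0$. The coefficient of $T(a)$ gives $c_i=0$, and then every $c_{ib}=0$. This is a contradiction. □

**Lemma 3 (Recovery along one path).** *Fix $\beta$ and an exciting path.*

1. *If $\theta,\theta'\in\Theta$ and $R_\theta\equiv R_{\theta'}$, then $\theta=\theta'$ up to relabeling.*
2. *If $\theta\in\Theta_K$ and the derivative of $R_\theta$ in a parameter direction $v$ vanishes identically, then $v=0$.*

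*Proof.* For the first claim, apply Lemma 2 in each variable $T_j$. The two models give the same law to $(Y_1,\dots,Y_m)$. If both have one regime, the spanning property finishes the proof. Assume that $\theta$ has at least two. If $\theta'$ has one regime, assign it an arbitrary rate $\lambda'$.

Let $X\subset\mathbb R^d$ be the union of the two sets of cost vectors, so $|X|\le2K$. View $W_j=w_{u_j}$ as a chain on $X$ in either model, extending distributions by zero. Let $s_j$ be the time from $h_1$ to $h_j$, and put $\rho=\rho_{h_1}$. The law of $W_j$ is $\rho^{s_j}$, where
$$\rho^s=e^{-\lambda s}\rho+(1-e^{-\lambda s})\pi.\tag{5}$$

Call $B\subset X$ *visible at $j$* if it is a union of fibers of $G_{h_j}$ on $X$. The event $W_j\in B$ is then the same function of $Y_j$ in both models. Let $\mathcal B$ consist of the sets visible at two different indices. It is closed under complements.

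The family $\mathcal B$ separates any two points $x\ne x'$ of $X$. In case (a), use a level set of a basis functional that distinguishes them. In case (b), each block supplies a visible set containing $x$ but not $x'$. There are at most $2^{|X|-2}\le4^{K-1}$ such sets, so one occurs twice. Consequently every singleton is an intersection of members of $\mathcal B$.

*Step 1: the switching rate.* Choose $B\in\mathcal B$ that separates two regimes of $\theta$ and is visible at $i<j$. In either model,
$$\operatorname{Cov}(1_B(W_i),1_B(W_j))=e^{-\lambda(s_j-s_i)}\operatorname{Var}(1_B(W_i)).$$
The covariance and variance agree between the models, and the variance is positive. Thus $\theta'$ also has at least two regimes, and $\lambda=\lambda'$.

*Step 2: the costs and their weights.* For nonempty $J\subset\mathcal B$, put $B_J=\bigcap_{B\in J}B$. We show by induction on $|J|$ that $\rho(B_J)$ and $\pi(B_J)$ agree between the models.

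For each $B\in J$, choose indices $i_B<j_B$ at which it is visible. Let $s$ and $\bar s$ be the smallest and largest of the times $s_{i_B}$. Realize (3) by redrawing from $\pi$ at the events of a Poisson process of rate $\lambda$. Condition on which intervals between consecutive distinct times $s_{i_B}$ contain an event. Then
$$\Pr(W_{i_B}\in B\text{ for all }B\in J)=e^{-\lambda(\bar s-s)}\rho^s(B_J)+\text{remaining terms}.$$
Each remaining term is a function of $\lambda$ times $\rho^s(B_{J_1})\prod_{l\ge2}\pi(B_{J_l})$, where the $J_l$ partition $J$ into at least two nonempty parts. There are no such terms when $|J|=1$, and otherwise they agree by induction. Hence $\rho^s(B_J)$ agrees.

Repeating the argument with the $j_B$ gives agreement at the strictly later time $\min_Bs_{j_B}$. By (5), the values at two distinct times determine $\rho(B_J)$ and $\pi(B_J)$. This completes the induction.

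Taking singletons gives $\pi=\pi'$ and $\rho=\rho'$ as measures on $X$. The support of $\pi$ is the set of cost vectors, so the costs and the number of regimes agree.

*Step 3: the initial law.* By (2), $\rho$ is proportional to $\mu M$, where $M$ is a product of positive diagonal matrices and transition matrices. This matrix is invertible and is now known to be common to both models. Hence $\mu=\mu'$.

*The second claim.* Let a dot denote differentiation in direction $v$. The derivative of $\mathbb E\prod_jf_j(Y_j)$ depends only on the values and gradients of the $f_j$ at the finitely many possible costs. By Lemma 2, it vanishes for all smooth $f_j$.

First take each $f_j$ constant near each possible cost. Then $\Pr(u_j\in B_j\text{ for all }j)$ has zero derivative whenever the label sets $B_j$ are visible at $\theta$. Differentiating the identities of Steps 1 and 2, in the same order, gives $\dot\lambda=0$ and $\dot\rho=\dot\pi=0$. Thus the law of $(u_1,\dots,u_m)$ has zero derivative.

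Now fix $j$ in the first block. Take $f_j$ to be a coordinate function, take $f_i=1$ for $i<j$, and use the locally constant tests for $i>j$. This gives
$$\sum_u\rho^{s_j}(u)\,f(u)\,G_{h_j}\dot w_u=0,\qquad f(u)=\mathbb E\Big[\prod_{i>j}1_{B_i}(u_i)\Bigm|u_j=u\Big],\tag{6}$$
whenever each $B_i$ is visible at $i$.

The matrix $\Pi(\Delta)$ sends a function to a nonzero multiple of itself plus a constant. It therefore maps any space of functions containing the constants onto itself. Backward induction on $i$ shows that the functions $f$ in (6) have the same span as the products $\prod_{i>j}1_{B_i}$. The last block separates all regimes, so this span is $\mathbb R^K$.

Since $\rho^{s_j}>0$, equation (6) gives $G_{h_j}\dot w_u=0$ for every $u$. The first block spans $\mathbb R^d$, so $\dot w_u=0$. Finally, $\mu$ is the normalization of $\rho M^{-1}$, so $\dot\mu=0$. □

**Theorem 4 (Identification under history-dependent contexts).** *Under Assumption E, the following hold for all but finitely many $\beta>0$.*

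1. *For all $\theta,\theta'\in\Theta$, the equality $p_{\beta,\theta}=p_{\beta,\theta'}$ implies that the two models have the same number of regimes and agree up to one permutation of labels.*
2. *The map $\theta\mapsto p_{\beta,\theta}$ has injective differential at every point of $\Theta_K$.*

*If $F=\mathbb Q$ and the anchor contrasts are algebraic, both statements hold for every algebraic $\beta>0$.*

*Proof.* Suppose the first statement fails for infinitely many $\beta$. It then fails infinitely often for one pair of regime counts. Analytic selection gives analytic maps $\theta(\beta)$ and $\theta'(\beta)$ on an interval that have equal action laws and never agree up to relabeling.

Apply Lemma 1 to their $D\le2n$ coordinates. Let $\mathcal X$ consist of the entries of all $G_hw_u$ and $G_hw'_u$, together with all $\lambda\Delta_h$ and $\lambda'\Delta_h$. One of the $2n+1$ disjoint paths, say $h_1,\dots,h_m$, contains no exceptional history. The entries of $t_{h_1},\dots,t_{h_m}$ are therefore jointly algebraically independent over $\mathbb K_{<h_1}$.

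Multiply $R_\theta-R_{\theta'}$ by its softmax denominators. The result is a polynomial in $T_1,\dots,T_m$. Its coefficients are analytic functions of $\beta$, and by (2) they belong to $\mathbb K_{<h_1}$. By (4), it vanishes at $(t_{h_1},\dots,t_{h_m})$. Every coefficient must therefore be the zero function. Thus $R_\theta\equiv R_{\theta'}$ at each $\beta$ in the interval, contradicting Lemma 3.

If the second statement fails infinitely often, select analytic maps $\theta(\beta)$ and $v(\beta)\ne0$, with $v$ in the kernel of the differential. Apply Lemma 1 to their $2n$ coordinates. The derivative of $R_\theta$ in direction $v$, taken at fixed $\beta$, is again a rational function with coefficients in $\mathbb K_{<h_1}$. By the derivative of (4), it vanishes at $(t_{h_1},\dots,t_{h_m})$. The same argument makes it identically zero, contradicting Lemma 3.

For the last assertion, fix an algebraic $\beta>0$ and a supposed counterexample $(\theta,\theta')$ or $(\theta,v)$. Replace $\mathbb K_0$ by the subfield of $\mathbb R$ generated by the initial and stationary probabilities, the numbers $e^x$ for $x\in\mathcal X$, and the entries of $v$ when present. Since $F=\mathbb Q$, each $e^x$ is algebraic over the exponentials of the cost coordinates and switching rates. Hence $\operatorname{trdeg}_{\mathbb Q}\mathbb K_0\le2n$.

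Consider the indices $i$ with $q_i\notin\operatorname{span}_{\mathbb Q}\{q_j:j<i\}$. They include all indices of fresh histories. By Lindemann–Weierstrass, their $t_i$ are algebraically independent over $\mathbb Q$. Counting transcendence degrees shows that at most $2n$ of them are algebraic over $\mathbb K_0(t_j:j<i)$. This replaces Lemma 1, and the preceding arguments apply. □

**Corollary 5 (Record length).** *Let $m=\lceil\log_A(2n+1)\rceil$, and suppose all histories in $\mathcal T$ are fresh. Suppose every action sequence of length $m$ leads to a history that starts an exciting path in $\mathcal T$ with at most $L$ histories. Then Theorem 4 holds using only the first $m+L$ decisions.*

*Conversely, if there is one initial history and past actions determine the contexts, identification from $M$ decisions requires $M\ge\lceil\log_A(n+1)\rceil\ge m-1$.*

*Proof.* The $A^m\ge2n+1$ paths are disjoint because their action prefixes differ. For the converse, the law of $M$ actions has $A^M-1$ free coordinates. Identification gives a continuous injection from a small open subset of $\Theta_K$ into $\mathbb R^{A^M-1}$. Invariance of domain forces $n\le A^M-1$. □

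### B.4 Identification of the anchor scale

**Theorem 6 (Unknown scale).** *Suppose $\mathcal T$ contains at least $(A+1)(2n+1)$ fresh histories. For all but finitely many $\beta>0$, the equality $p_{\beta,\theta}=p_{\gamma,\theta'}$, with $\theta,\theta'\in\Theta$ and $\gamma\in\mathbb R$, implies $\gamma=\beta$.*

*Proof.* Otherwise, select analytic maps $\theta,\theta',\gamma$ of $\beta$ with equal action laws and with $\varepsilon=\gamma-\beta$ nowhere zero. Define the $D\le2n$ coordinates $\psi$ and the set $\mathcal X$ as in Theorem 4.

Start with the space $\Lambda_0=\operatorname{span}_{\mathbb Q}\mathcal X\subset\mathcal O/\mathbb R$ and the field $\mathbb L_0=\mathbb K_0(\gamma)$. Its transcendence degree is at most $D+2+\dim\Lambda_0$. Process the histories in order. At $h$, adjoin all $\beta q_h(a)$ and $\gamma q_h(a)$ to the space, and their exponentials to the field. Write $\Lambda_{<h}$ and $\mathbb L_{<h}$ for the space and field just before this step.

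At each step, the transcendence degree grows by at most the growth in dimension. By Ax–Schanuel, the final transcendence degree is at least the final dimension plus one. The two increments are therefore equal at all but at most $D+1$ histories. Call a history *regular* if they are equal.

We claim that $\varepsilon q_h(a)\in\Lambda_{<h}$ at a regular history. Choose a basis $y_1,\dots,y_r$ modulo $\Lambda_{<h}$ from the functions adjoined at $h$, and write
$$\beta q_h(a)\equiv\sum_ic_{ai}y_i,\qquad\gamma q_h(a)\equiv\sum_ic'_{ai}y_i\pmod{\Lambda_{<h}}.$$
Let $l$ be a common denominator of these rational coefficients. By regularity, the $e^{y_i/l}$ are algebraically independent over $\mathbb L_{<h}$, and hence over its algebraic closure. Equality of the action probabilities at $h$ is a rational relation in these variables with coefficients algebraic over $\mathbb L_{<h}$. It therefore persists when one $y_i$ is replaced by $y_i+s$, for any real $s$.

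The odds of $a$ against $0$ in a mixture lie between the smallest and largest component odds. After the replacement, the two log odds are thus $sc_{ai}+O(1)$ and $sc'_{ai}+O(1)$ as $s\to\infty$. Hence $c_{ai}=c'_{ai}$, proving the claim.

Add the functions $\varepsilon q_h(a)$ at irregular histories to both $\psi$ and $\mathcal X$. There are now $D'\le D+(D+1)(A-1)$ coordinates. The claim and induction on $h$ give, for every history,
$$\varepsilon q_h(a)\in\operatorname{span}_{\mathbb Q}\big(\mathcal X\cup\{\beta q_{h'}(b):h'<h\}\big)\quad\text{in }\mathcal O/\mathbb R.$$
So every $e^{\varepsilon q_{h'}(a)}$ with $h'\le h$ is algebraic over the enlarged field $\mathbb K_{<h}$. The same is then true of the entries of $\rho'_h$. By Lemma 1, at all but $D'$ fresh histories, equality of the action probabilities extends to the identity in $T$
$$\sum_u\rho_h(u)\phi_a(T,G_hw_u)=\sum_{u'}\rho'_h(u')\phi_a(T,G_hw'_{u'}-\varepsilon q_h).$$

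Fix one value of $\beta$. By Lemma 2, at each such history $\varepsilon q_h=G_h(w'_{u'}-w_u)$ for some $u,u'$. The corresponding numbers $\varepsilon q_h(1)$ are $F$-independent by freshness, and they lie in the $F$-span of at most $D$ cost coordinates. There are therefore at most $D$ such histories. The total number of fresh histories is at most $D'+D<(A+1)(D+1)$, a contradiction. □

### B.5 General persistent transitions

Partition the gaps into $J$ known classes. In place of (3), give each class a free stochastic matrix that is positive, invertible, and *persistent*: $\Pi_{vv}>\Pi_{uv}$ for $u\ne v$. The case $J=1$ is a homogeneous chain. Define $\Theta_k$ and $\Theta$ accordingly, so that now $n=Kd+K-1+JK(K-1)$.

**Theorem 7 (Free transition matrices).** *Suppose $\mathcal T$ contains $2n+1$ disjoint blocks of fresh histories, each containing a transition of every gap class. Consider the $\theta\in\Theta_K$ for which $G_hw_1,\dots,G_hw_K$ are distinct at each history of these blocks. For all but finitely many $\beta>0$, every such $\theta$ is identified within $\Theta$ up to relabeling, and the differential is injective there.*

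*Proof.* The proof of Theorem 4 applies once Lemma 3 is replaced by its analogue for a single block.

If $R_\theta\equiv R_{\theta'}$, the laws of $(Y_j)$ agree by Lemma 2. Each $Y_j$ has $K$ possible values. Hence $\theta'$ has $K$ regimes, and there are permutations $\sigma_j$ with $G_{h_j}w'_{\sigma_j(u)}=G_{h_j}w_u$. The law of $(Y_j,Y_{j+1})$ gives
$$\Pi'_{\sigma_j(u),\sigma_{j+1}(v)}=\Pi_{uv}$$
for that gap class. Comparing the positions of the unique column maxima yields $\sigma_j=\sigma_{j+1}$. One permutation therefore aligns all transition matrices and, by the spanning property, all costs. It also aligns $\rho_{h_1}$, and Step 3 of Lemma 3 recovers $\mu$.

For the differential, every set of labels is visible at every index. Locally constant tests give $\dot\rho=0$ and $\dot\Pi=0$. Tests supported near one cost value then give $G_{h_j}\dot w_u=0$. Hence $\dot w_u=0$, and $\dot\mu=0$ as before. □

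### B.6 Cost recovery with an estimated anchor

Suppose that every history in $\mathcal T$ has positive probability. Given the observed past, let contexts and record termination follow a fixed mechanism that does not depend on the regimes or on $\theta$. Stop each record at its last decision in $\mathcal T$. The stopped record has finitely many possible values, and we denote its law by $P_{\theta,q}$. Let $\operatorname{dist}$ be Euclidean distance minimized over relabelings.

**Corollary 8 (Root-$N$ recovery).** *Fix $\beta$ for which both conclusions of Theorem 4 hold. Let $\Theta_0\subset\Theta_K$ be compact, and observe $N$ independent stopped records from $\theta^\star\in\Theta_0$. Let $\widehat q$ be any anchor estimate with values in a fixed bounded set. If $\widehat\theta$ maximizes the action likelihood over $\Theta_0$ using $\widehat q$, then*
$$\mathbb E\operatorname{dist}(\widehat\theta,\theta^\star)^2\le C\{N^{-1}+\mathbb E\|\widehat q-q\|^2\},$$
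*where $C$ does not depend on $N$ or $\theta^\star$.*

*Proof.* We first show that, on $\Theta_0$,
$$\operatorname{dist}(\theta,\theta')\le C_1\|P_{\theta,q}-P_{\theta',q}\|_2.\tag{7}$$
The action probabilities are smooth functions of $P_{\theta,q}$, so both conclusions of Theorem 4 hold for $\theta\mapsto P_{\theta,q}$. If (7) fails, take convergent sequences of pairs along which the ratio of the norm to the distance tends to zero. Their limits agree after relabeling. The normalized parameter differences then have a limit point in the kernel of the differential, which is impossible.

Let $P_N$ be the empirical law. The context mechanism contributes a factor free of $\theta$, so $\widehat\theta$ minimizes $\mathrm{KL}(P_N\|P_{\theta,\widehat q})$. The probabilities of possible records are uniformly bounded below. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$\|P_N-P_{\widehat\theta,\widehat q}\|_2^2\le2\,\mathrm{KL}(P_N\|P_{\theta^\star,\widehat q})\le C_2\|P_N-P_{\theta^\star,\widehat q}\|_2^2.$$
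The law $P_{\theta,q}$ is Lipschitz in the anchor on bounded sets, uniformly over $\Theta_0$. The triangle inequality and (7) yield
$$\operatorname{dist}(\widehat\theta,\theta^\star)\le C_3\big(\|P_N-P_{\theta^\star,q}\|_2+\|\widehat q-q\|\big).$$
Finally, $\mathbb E\|P_N-P_{\theta^\star,q}\|_2^2\le1/N$. □

Freshness is required only of the true anchor. The estimate $\widehat q$ may be rounded and may be computed from the same records.

### B.7 Failure of kernel identifiability

Both constructions use unit gaps and contexts determined by past actions. Put $\alpha=e^{-\lambda}$.

**Proposition 9 (Inertia conceals regimes).** *Take two actions, a zero anchor, and the features $1\{a=1\}$ and $1\{a\ne a_{\rm prev}\}$, the latter being zero at the first decision. For every $K\ge2$ and $\lambda>0$, a continuum of inequivalent $K$-regime models has the action law of one single-regime model at every horizon.*

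*Proof.* Choose $\mu=\pi>0$ and distinct positive distributions $f_u$ on $\{0,1\}$ with $\sum_u\pi_uf_u(1)=1/2$. Use the first feature to make $f_u$ the initial emission. Give every regime the change cost $\log\{(1+\alpha)/(1-\alpha)\}$. After action $b$,
$$e_u(a\mid b)=\frac{f_u(a)\,[1-\alpha+2\alpha1\{a=b\}]}{1-\alpha+2\alpha f_u(b)}.$$

We claim that after any record ending in $b$, the regime posterior is $2\pi_uf_u(b)$. This holds after the first action. If it holds at one decision, the next regime prior is $\pi_u[1-\alpha+2\alpha f_u(b)]$. The joint probability of regime $u$ and next action $a$ is then
$$\pi_uf_u(a)\,[1-\alpha+2\alpha1\{a=b\}].$$
Normalizing over $u$ proves the claim. Summing over $u$ shows that the actions form a Markov chain with uniform initial law and transitions $(1-\alpha)/2+\alpha1\{a=b\}$. This law does not depend on $K$, $\pi$, or the $f_u$. It is also generated by one regime with $f_1$ uniform. □

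Here alternating actions give the feature rows $(1,1)$ and $(1,-1)$. Arbitrarily many disjoint exciting paths exist, and only freshness fails.

**Proposition 10 (An exceptional scale).** *Take three actions, the single feature $1\{a=1\}$, and $\theta\in\Theta_K$. Let $\eta$ be the smallest entry of $\mu$ and $\Pi(1)$. If $\max_uw_u-\min_uw_u>2\log(1/\eta)$, there is a bounded anchor for which every history is fresh and, at $\beta=1$, the action law equals that of a single-regime model at every horizon.*

*Proof.* Let $w_0$ be the midpoint of the cost range, and put $z_u=e^{w_0-w_u}$. Then $\max_uz_u>1/\eta$ and $\min_uz_u<\eta$. At a history $h$, set
$$x=\frac{e^{q_h(1)-w_0}}{1+e^{q_h(2)}}.$$
The mixture and the single regime with cost $w_0$ have the same odds between actions $0$ and $2$. Their probabilities of action $1$ differ by
$$\frac{x}{1+x}H_\rho(x),\qquad H_\rho(x)=\sum_u\rho(u)\frac{z_u-1}{1+xz_u},\qquad\rho=\rho_h.$$
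Every entry of $\rho_h$ is at least $\eta$. Therefore
$$H_\rho(0)\ge\eta\max_uz_u-1>0,\qquad\lim_{x\to\infty}xH_\rho(x)\le1-\frac{\eta}{\min_uz_u}<0.$$
These limits are uniform in $\rho$, so $H_{\rho_h}$ has a root $x_h$ in a fixed compact subinterval of $(0,\infty)$.

Construct the anchor in order of depth, noting that $\rho_h$ depends only on the ancestors of $h$. For $s\in(0,1)$, the choice
$$q_h(2)=s,\qquad q_h(1)=w_0+\log x_h+\log(1+e^s)$$
equates the two action distributions at $h$ and is uniformly bounded. The functions $1$, $s$, and $\log(1+e^s)$ are analytic and linearly independent. Only countably many values of $s$ therefore violate freshness over $F=\mathbb Q$. Choose any other value. □

## C STAGE I: FRESHNESS OF BELIEF-STATE ANCHORS

Consider an action-modulated continuous-time Markov chain with at least two states. As in CH, its generator $\Gamma(a)$ has off-diagonal entries $\exp\{\vartheta_{jk}^\top\chi(a)\}$. The action descriptors $\chi(a)$ are distinct and include an intercept. Before each decision, one categorical measurement $o$ is drawn from a state-dependent distribution. The Stage I parameters are the $\vartheta_{jk}$, a positive initial distribution, and a positive emission matrix.

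With $b_h$ the filtered belief, the anchor is
$$Q_{\rm anc}(x_h,a)=\sum_{k=1}^H\delta^{k-1}b_he^{k\Gamma(a)}r-c(a).$$
Here $H\ge1$, $\delta>0$, and $c(a)$ is a fixed treatment burden. The reward $r_z$ is the expectation in state $z$ of a fixed nonconstant score of the measurement.

**Proposition 11 (Almost every Stage I model is fresh).** *Suppose the features and gaps do not depend on the Stage I parameters, and distinct histories in $\mathcal T$ have distinct records $(o_1,a_1,\Delta_1,\dots,o_m)$. For almost every Stage I parameter, all histories are fresh. This remains true after any positive rescaling of the anchor.*

*Proof.* The contrasts $q_h(a)$ are analytic on the connected Stage I parameter space. It suffices to show that they are linearly independent as functions. Each of the countably many nontrivial $F$-linear relations then holds only on a null set.

Suppose $\sum_{h,\,a\ge1}c_{h,a}q_h(a)\equiv0$. Send the initial mass and entry rates of all but two states to zero. By continuity, the relation holds in the two-state model. Choose emissions with $r_1\ne r_2$ whose likelihood ratios $\eta_o$, of state $1$ against state $2$, are distinct and different from $1$.

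Set both transition rates under action $a$ to $\nu\kappa_a/2$, where $\kappa_a=e^{\vartheta^\top\chi(a)}$ and $\nu>0$. Choose $\vartheta$ so that the products $\kappa_a\Delta$ are distinct as $a$ ranges over the actions and $\Delta$ over the gaps and $1$. Let the initial distribution be proportional to $(x,1)$.

The belief $b_h$ is proportional to $(x,1)M_h$, where $M_h$ is an invertible product of diagonal emission matrices and transition matrices. Thus $b_h(1)$ is a nonconstant Möbius function of $x$. Its pole is at $-1/\zeta_h$, where $\zeta_h=(M_h\mathbf1)_1/(M_h\mathbf1)_2$.

We show that these poles are distinct for large $\nu$. For a record with one measurement, $\zeta_h=\eta_{o_1}$. Otherwise, let $\widetilde h$ be the record with $(o_1,a_1,\Delta_1)$ removed. Then
$$\zeta_h=\eta_{o_1}f_\epsilon(\zeta_{\widetilde h}),\qquad f_\epsilon(\zeta)=1+\frac{2\epsilon(\zeta-1)}{(1-\epsilon)\zeta+1+\epsilon},\qquad\epsilon=e^{-\nu\kappa_{a_1}\Delta_1}.$$
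As $\nu\to\infty$, we have $\zeta_h\to\eta_{o_1}$. For records with at least two measurements, $\zeta_h/\eta_{o_1}-1$ is asymptotic to a nonzero multiple of $\epsilon$, because $\eta_{o_2}\ne1$.

Suppose $\zeta_h=\zeta_{h'}$ for arbitrarily large $\nu$. The first measurements then agree. Either both records end there, or their first actions and gaps also agree. In the latter case the injectivity of $f_\epsilon$ gives equality for the shortened records. Induction yields $h=h'$.

Put $S(\kappa)=\sum_{k=1}^H\delta^{k-1}e^{-k\kappa}$. In this two-state model,
$$q_h(a)=(r_1-r_2)\big(b_h(1)-\tfrac12\big)\{S(\nu\kappa_a)-S(\nu\kappa_0)\}-c(a)+c(0).$$
The assumed relation is a rational identity in $x$. Its residue at $-1/\zeta_h$ gives
$$\sum_{a\ge1}c_{h,a}\{S(\nu\kappa_a)-S(\nu\kappa_0)\}=0$$
for all large $\nu$. The functions $S(\nu\kappa_a)\sim e^{-\nu\kappa_a}$ have distinct decay rates, so every $c_{h,a}=0$. Finally, multiplying all contrasts by a nonzero number preserves linear independence over $F$. □

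## D LIMITATIONS

The results concern a correctly specified model in which, as in (2), contexts carry no information about the regime beyond the observed past. Assumption E is sufficient, and we do not claim that it is necessary. The exceptional scales are finite in number but are not located in general. Proposition 11 covers the categorical filter described above, without the ODE proxy layer of the clinical implementation in CH. Corollary 8 concerns global likelihood maximizers. Its constant is not explicit and may be large when regimes are close or the anchor varies little, so short identifying records need not mean small samples.
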